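# Tight Approximation Thresholds for the Weighted Sparsity Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Weighted Sparsity Problem (WSP) asks for a matrix that is row-equivalent to a given one and whose non-zeros have least total weight, where weights are attached to columns. McCormick and Chang proved WSP NP-Hard under the non-degeneracy assumption called the Matching Property (MP), with at most three non-zeros per row and column. We strengthen this to an optimal inapproximability theorem. If each column has at most $c$ non-zeros, then returning the input is a $c$-approximation. For every fixed $c\ge3$ and $\varepsilon>0$, we show that ratio $c-\varepsilon$ is NP-Hard, even under (MP) and with at most three non-zeros per row. For $c=3$, two distinct weights suffice. If instead the weights lie within a fixed factor $\rho>1$ of each other and the number of non-zeros is unrestricted, then under (MP) ignoring the weights gives ratio $\rho$, and we show that $\rho-\varepsilon$ is NP-Hard. Like that of McCormick and Chang, these reductions produce sparsity patterns. For algorithms that need the numerical entries of an (MP) matrix, the two lower bounds assume NP ≠ RP.

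## 0. Introduction

Row operations change the sparsity of a system $Ax=b$ without changing its solutions, so it can pay to look for a sparse form of the system before optimizing over it. Some columns are used more often than others, and McCormick and Chang (1993) modeled this by charging a weight $w_j>0$ for each non-zero in column $j$.

We assume throughout that $A$ is a real $m\times n$ matrix with full row rank and no zero column. For a row vector $y$, let $\|y\|$ be the total weight of the columns where $y$ is non-zero. Let $\mathrm{cost}(A)$ be the sum of $\|y\|$ over the rows $y$ of $A$. Our subject is the

> **Weighted Sparsity Problem (WSP):** Given $A$ and $w$, find a non-singular $T$ minimizing $\mathrm{cost}(TA)$. The minimum is denoted $\mathrm{opt}(A)$.

The case of unit weights is the **Sparsity Problem (SP)**. We also need the

> **One Row Weighted Sparsity Problem (ORWSP):** Given $A$, $w$ and a distinguished row $0$, find a row vector $x$ with $x_0\neq0$ minimizing $\|xA\|$. The minimum is denoted $\mathrm{val}(A)$.

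Under the Matching Property (MP), defined in Section 1, SP has a polynomial algorithm (Hoffman and McCormick (1984)). McCormick and Chang showed that WSP is nevertheless strongly NP-Hard under (MP), with at most three non-zeros per row and column and five distinct weights. Their theorem concerns exact solutions, and they closed by proposing heuristics. This leaves the question of what any heuristic can guarantee.

Two methods suggest themselves. One is to leave the matrix alone, which loses at most a factor $c$ when each column has at most $c$ non-zeros. The other is to solve SP instead, which loses at most the *weight ratio* $\rho=\max_j w_j/\min_j w_j$. We prove that, under (MP), each guarantee is the best possible in terms of its own parameter, for $c\ge3$ and $\rho>1$.

Our main result is Theorem 4.1. On the class considered by McCormick and Chang it gives hardness of ratio $3-\varepsilon$, and it uses only two distinct weights. The ratio, the number of weights and the bound of three non-zeros are all best possible.

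Section 1 reviews earlier work and fixes the meaning of hardness under (MP). Section 2 bounds the cancellation that can occur in one row. Section 3 obtains the threshold $\rho$, and Section 4 builds on the same construction to obtain the threshold $c$. Section 4 also shows that ORWSP has no constant ratio with three non-zeros per row and column, and that $c$ is the threshold for unweighted SP once (MP) is dropped. Section 5 treats the remaining cases.

The table summarizes the results for WSP under (MP). Here $r$, $c$ and $\rho$ are fixed upper bounds, "any" means that no bound is imposed, and lower bounds are meant in the sense of Section 1.

| Non-zeros per row | Non-zeros per column | Weight ratio | Best polynomial-time ratio | Reference |
|---|---|---|---|---|
| 2 | any | any | exact | Thm 1.2 (known) |
| any | 2 | any | exact | Thm 1.2 (known) |
| any | any | 1 | exact | Thm 1.1 (known) |
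| $r$ | any | $\rho$ | exact | Thm 5.1 |
| $r\ge3$, or any | $c\ge3$ | any | $c$ | Thm 4.1 |
| $r\ge3$, or any | any | any | no constant | Thm 4.1 |
| any | any | $\rho>1$ | $\rho$ | Thm 3.1 |
| any | $c\ge3$ | $\rho>1$ | above 1, at most $\frac{c\rho}{c+\rho-1}$ | Thm 5.2, Prop 1.3 |

## 1. Review of Earlier Work

The *pattern* of a matrix is the set of positions of its non-zeros. A *matching* is a set of non-zeros in distinct rows and distinct columns. The standard way to exclude accidental cancellation is the

> **Matching Property (MP):** The rank of every submatrix equals the size of its largest matching.

Equivalently, every square submatrix with a perfect matching is non-singular. Submatrices inherit (MP). The two results closest to ours are these.

**Theorem 1.1** (Hoffman and McCormick (1984)): Under (MP), SP can be solved in polynomial time.

**Theorem 1.2** (McCormick and Chang (1993), Theorems 3.1, 4.1 and 4.2): Under (MP), WSP is strongly NP-Hard with at most three non-zeros per row and per column. It is polynomial if every row, or every column, has at most two non-zeros.

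Approximation has been studied without (MP). Arora, Babai, Stern and Sweedyk (1997) ruled out constant ratios for the unweighted one-row problem. Gottlieb and Neylon (2016) ruled out ratio $2^{\log^{1/2-o(1)}n}$ for SP unless NP has quasi-polynomial algorithms. Bhattiprolu, Guruswami, Lee and Ren (2025) treat the related problem of finding a sparsest vector in a subspace. The SP bound cannot hold under (MP), by Theorem 1.1, or with boundedly many non-zeros per column, by Proposition 1.3 below. We know of no earlier constant-factor lower bound for WSP under (MP).

The reduction behind Theorem 1.2 specifies a pattern and weights, but no numerical entries. We use the same convention. Distinguishing two cases is *NP-Hard under (MP)* if a deterministic polynomial reduction from an NP-Complete problem outputs a weighted pattern such that **every** (MP) matrix with that pattern falls in the correct case.

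To obtain numerical input, fill the pattern with independent uniform integers from $\{1,\dots,2^{2(m+n)}\}$. There are at most $2^{m+n}$ square submatrices, and each determinant has degree at most $m$. By the Schwartz–Zippel lemma, (MP) fails with probability at most $m2^{-(m+n)}\le1/4$. Thus a polynomial algorithm that separates the two cases on integer (MP) matrices would give NP ⊆ BPP, and hence NP = RP.

This use of randomness is standard (see, e.g., Alexeev, Cahill and Mixon (2012)). No deterministic polynomial method of filling in an arbitrary pattern is known (see Koana and Kumabe (2026)). Corollary 4.7, which drops (MP), needs no randomness.

The upper bounds in the table are elementary. Put $W=\sum_jw_j$.

**Proposition 1.3:**

(a) If each column has at most $c$ non-zeros, then $W\le\mathrm{opt}(A)\le\mathrm{cost}(A)\le cW$.

(b) If the weight ratio is at most $\rho$, then an optimal solution of SP is a $\rho$-approximation for WSP.

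(c) If both bounds hold, then the cheaper of these two solutions has ratio at most $c\rho/(c+\rho-1)$.

**Proof:** A non-zero column stays non-zero under a non-singular $T$, which gives (a). Now scale the weights into $[1,\rho]$. Let $n_j$ and $n_j^*$ count the non-zeros of column $j$ in optimal solutions of SP and WSP respectively. Then
$$\sum_jw_j(n_j-1)\le\rho\sum_j(n_j-1)\le\rho\sum_j(n^*_j-1)\le\rho\,(\mathrm{opt}(A)-W).$$
So the SP solution costs at most $\rho\,\mathrm{opt}(A)-(\rho-1)W$, which gives (b). If $z$ is the smaller of the two costs, then $W\ge z/c$, so $z\le\rho\,\mathrm{opt}(A)-(\rho-1)z/c$. This rearranges to (c). ∎

## 2. Counting Cancellations in One Row

For a set $S$ of rows, let $\Gamma(S)$ be the set of columns *met* by $S$, i.e., having a non-zero in some row of $S$. If $x$ has support $S$, call column $j\in\Gamma(S)$ *cancelled* when $(xA)_j=0$. The following is a variant of the description of optimal one-row solutions in McCormick (1983). We need it for arbitrary $x$.

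**Lemma 2.1:** Let $A$ have (MP), let $x$ have support $S$, and let $i\in S$. Then the cancelled columns can be matched into $S\setminus\{i\}$. In particular, $xA$ has at least $|\Gamma(S)|-|S|+1$ non-zeros.

**Proof:** Let $Z$ be the set of cancelled columns. By König's theorem and (MP), the non-zeros of the submatrix $A_{SZ}$ can be covered by rows $S'$ and columns $Z'$ with $|S'|+|Z'|=\operatorname{rank}A_{SZ}$.

The rows of $A_{SZ}$ satisfy a linear relation with no zero coefficient, so deleting any one row preserves the rank. Deleting a row of $S'$ would leave a smaller cover, and hence a smaller rank. Therefore $S'=\emptyset$. Since $A_{SZ}$ has no zero column, $Z'=Z$. Thus $A_{S\setminus\{i\},Z}$ has rank $|Z|$, and so it contains the required matching. ∎

Call a weighted matrix *layered* if it has the following form. There are $k$ *heavy* columns of weight $\rho>1$, and the other columns are *light*, of weight 1. There are $h\ge1$ *top* rows, each non-zero in exactly the heavy columns. Every other row is a *lower* row and meets exactly one heavy column. For a set $U$ of lower rows, let $H(U)$ and $L(U)$ be the sets of heavy and light columns that it meets.

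**Lemma 2.2:** Let $A$ be layered and have (MP).

(a) If $x$ is non-zero on some top row, and $U$ is the set of lower rows in its support, then
$$\|xA\|\ \ge\ \rho(k-h+1)+|L(U)|-|U|-(\rho-1)|H(U)|.\tag{2.1}$$

(b) Let $U$ be a set of lower rows, and suppose some matching with row set $U$ covers all the heavy columns. Then to any top row we can add a combination of the rows of $U$ so that the result has no heavy non-zero and has weight at most $k+|L(U)|-|U|$.

**Proof:** (a) The columns met by the support of $x$ have total weight $\rho k+|L(U)|$. Apply Lemma 2.1 with $i$ a top row. At most $h-1$ cancelled columns are matched to top rows. At most $|U|$ are matched to lower rows, and at most $|H(U)|$ of those are heavy. So the cancelled weight is at most $\rho(h-1)+|U|+(\rho-1)|H(U)|$.

(b) The matched submatrix is non-singular by (MP), so we can clear all the matched columns. These are the $k$ heavy columns and $|U|-k$ columns of $L(U)$. Only the rest of $L(U)$ can be non-zero. ∎

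## 3. WSP with Weight Ratio ρ is Hard to Approximate Below ρ

**Theorem 3.1:** For every rational $\rho>1$ and every $\varepsilon>0$, it is NP-Hard under (MP) to approximate WSP within $\rho-\varepsilon$, even if every weight is 1 or $\rho$.

Arora, Babai, Stern and Sweedyk (1997) used the following problem to prove hardness for linear systems. Their encodings rely on numerical cancellation, which (MP) forbids, so ours works by counting instead.

> **Label Cover (LC):**
>
> *Instance:* A bipartite multigraph with sides $P,Q$ and edge set $E$, in which all nodes of $P$ have degree $d_P$ and all nodes of $Q$ have degree $d_Q$; label sets $\Sigma_P,\Sigma_Q$; and a map $\pi_e:\Sigma_P\to\Sigma_Q$ for each edge $e$.
>
> *Value:* The maximum, over labelings $\lambda$, of the fraction of edges $e=uv$ (with $u\in P$, $v\in Q$) that are *satisfied*, meaning $\pi_e(\lambda(u))=\lambda(v)$.

For every fixed $\delta>0$, it is NP-Hard to distinguish value 1 from value at most $\delta$. This follows from the PCP theorem (Arora and Safra (1998); Arora, Lund, Motwani, Sudan and Szegedy (1998)) and parallel repetition (Raz (1998)). See Feige (1998) for the regular form.

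Fix $\eta=1/t$ for an integer $t\ge2$. Replace every edge by $t$ parallel copies. This preserves the value and makes $\eta d_Q$ an integer. Put $k=|E|=d_P|P|=d_Q|Q|$. For $1\le h\le k$, define a layered pattern with the following columns:

- a heavy column for each edge;
- a block of $d_P$ light columns for each $(u,a)\in P\times\Sigma_P$;
- a block of $\eta d_Q$ light columns for each $(v,b)\in Q\times\Sigma_Q$.

There are $h$ top rows, and a lower row for each pair $(e,a)\in E\times\Sigma_P$. The non-zeros are placed as follows.

| | heavy columns | blocks for $P$ | blocks for $Q$ |
|---|---|---|---|
| top row | all | none | none |
| row $(e,a)$, with $e=uv$ | column $e$ | all of block $(u,a)$ | all of block $(v,\pi_e(a))$ |

Discard any block that no row meets. The top rows can be matched to heavy columns, and the $d_P$ rows meeting block $(u,a)$ can be matched to that block. So (MP) implies full row rank.

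**Lemma 3.2:** Let $A$ be any (MP) matrix with this pattern.

(a) If the LC value is 1, then adding multiples of lower rows can reduce each top row to weight at most $(1+\eta)k$, with no heavy non-zero.

(b) If the LC value is at most $(\eta/\rho)^3$, then $\|xA\|\ge\rho\big((1-\eta)k-h+1\big)$ for every $x$ that is non-zero on some top row.

**Proof:** (a) Let $\lambda$ satisfy every edge, and let $U$ consist of the rows $(e,\lambda(u))$ for $e=uv\in E$. These $k$ rows match onto the heavy columns. They meet exactly one block per node, so $|L(U)|=(1+\eta)k$. Now apply Lemma 2.2(b).

(b) Let $U$ be the set of lower rows in the support of $x$. By (2.1) it suffices to prove
$$\Delta:=|L(U)|-|U|-(\rho-1)|H(U)|\ \ge\ -\rho\eta k.\tag{3.1}$$
For $u\in P$, let $U_u$ be the set of rows in $U$ whose edge is incident to $u$. Let $X_u$ be the set of labels $a$ such that $U$ meets block $(u,a)$, and define $Y_v$ likewise for $v\in Q$. Put
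$$\Lambda=d_Q\sum_{v\in Q}|Y_v|=\sum_{e=uv\in E}|Y_v|.$$
Then
$$\Delta=\eta\Lambda+\sum_{u\in P}\Delta_u,\qquad\text{where }\ \Delta_u=d_P|X_u|-|U_u|-(\rho-1)|H(U_u)|.$$
Since $|U_u|\le d_P|X_u|$ and $|H(U_u)|\le d_P$, we always have $\Delta_u\ge-\rho d_P$. If $\eta\Lambda\ge\rho k$, this gives $\Delta\ge0$. So assume that $\Lambda<\rho k/\eta$.

Call $u$ *rich* if some label $a_u$ occurs in more than $d_P/\rho$ rows of $U_u$. If $u$ is not rich, then $|H(U_u)|\le|U_u|\le d_P|X_u|/\rho$, and so $\Delta_u\ge0$. Hence $\Delta\ge-\rho\beta k$, where $\beta$ is the fraction of $P$ that is rich. It remains to show that $\beta\le\eta$, and we may suppose $\beta>0$.

Let $E'$ be the set of edges $e=uv$ with $u$ rich and $(e,a_u)\in U$. Then $|E'|\ge\beta k/\rho$, and $\pi_e(a_u)\in Y_v$ for each such edge. Give each rich $u$ the label $a_u$. Give each $v$ with $Y_v\neq\emptyset$ a uniformly random label from $Y_v$, and label the other nodes arbitrarily. By Cauchy–Schwarz, the expected number of satisfied edges is at least
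$$\sum_{e=uv\in E'}\frac1{|Y_v|}\ \ge\ \frac{|E'|^2}{\Lambda}\ \ge\ \frac{\beta^2\eta k}{\rho^3}.$$
By hypothesis it is at most $\eta^3k/\rho^3$. Therefore $\beta\le\eta$, which proves (3.1). ∎

**Proof of Theorem 3.1:** Reduce from LC with $\delta=(\eta/\rho)^3$. The lower rows have total weight $k\kappa$, where $\kappa=|\Sigma_P|(\rho+d_P+\eta d_Q)$. Taking disjoint copies of the LC instance increases $k$ and changes neither $\kappa$ nor the value. With polynomially many copies we can ensure that $\kappa\le\eta^2k$. Set $h=\eta k$.

If the value is 1, reduce the top rows by Lemma 3.2(a) and keep the lower rows. This transformation is unit triangular, so
$$\mathrm{opt}(A)\le(1+\eta)hk+\eta^2k^2=(1+2\eta)hk.$$

Suppose instead that the value is at most $\delta$. In a non-singular $T$, the $h$ columns indexed by the top rows have rank $h$. So at least $h$ rows of $T$ are non-zero on a top row, and Lemma 3.2(b) gives
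$$\mathrm{opt}(A)\ge\rho(1-2\eta)hk.$$
For small enough $\eta$, the quotient of these two bounds exceeds $\rho-\varepsilon$. ∎

## 4. WSP with c Non-Zeros per Column is Hard to Approximate Below c

Proposition 1.3 places $\mathrm{opt}(A)$ between $W$ and $cW$. We now show that it is hard to tell the two ends of this interval apart.

**Theorem 4.1:** Fix an integer $c\ge3$ and $0<\varepsilon<1$. It is NP-Hard under (MP) to distinguish
$$\mathrm{opt}(A)\le(1+\varepsilon)W\qquad\text{from}\qquad\mathrm{opt}(A)\ge(c-\varepsilon)W,$$
even with at most three non-zeros per row and at most $c$ per column. The weights are polynomially bounded integers taking at most three values, and only two values when $c=3$.

The first step is the following result on the one-row problem.

**Theorem 4.2:** Fix an integer $M\ge2$. Given a weighted pattern $C$ and a polynomially bounded positive integer $\alpha$, it is NP-Hard under (MP) to distinguish $\mathrm{val}(C)\le\alpha$ from $\mathrm{val}(C)\ge M\alpha$. This holds even if every weight is 1 or $M\alpha$, every row and column has at most three non-zeros, and row 0 has at most two.

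We use the folklore device of shortening rows and columns with auxiliary variables (see Megiddo (1983)). What has to be checked is that it is compatible with (MP).

A *split* takes two non-zeros $(i_1,j_1)$ and $(i_2,j_2)$ lying in a common row or a common column, and deletes them. It then adds a new row $i$ and a new column $j$ of a prescribed weight $\Omega$, with non-zeros at
$$(i,j),\quad(i_1,j),\quad(i_2,j),\quad(i,j_1),\quad(i,j_2).$$
Two of these five positions coincide. The common row or column loses one non-zero, the other old rows and columns keep their counts, and the new ones have at most three non-zeros each.

**Lemma 4.3:** Let one pattern be obtained from another by a sequence of splits. Every matrix $C$ with the new pattern determines a matrix $B$ with the old pattern such that:

(a) $C$ has full row rank if and only if $B$ does;

(b) if $C$ has (MP), then so does $B$;

(c) $\min(\mathrm{val}(C),\Omega)=\min(\mathrm{val}(B),\Omega)$.

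Conversely, every $B$ with the old pattern arises from some $C$ whose non-zeros are entries of $B$ or $\pm1$.

**Proof:** By induction we need only treat one split. Put the new row and column last, and write
$$C=\begin{pmatrix}C_0&u\\ v&p\end{pmatrix},\qquad B=C_0-uv/p.$$
The matrix $uv$ is non-zero in exactly the two deleted positions, so $B$ has the old pattern. Also $\operatorname{rank}C=\operatorname{rank}B+1$, which gives (a).

For (b), take a square submatrix of $B$ with a perfect matching. The matching uses at most one deleted position, since the two share a row or column. If it uses neither, add $(i,j)$ to it. If it uses $(i_1,j_1)$, say, replace that position by $(i_1,j)$ and $(i,j_1)$. In both cases we get a perfect matching of the corresponding submatrix of $C$, enlarged by row $i$ and column $j$. The determinant of that submatrix is non-zero by (MP), and it equals $p$ times the determinant of the submatrix of $B$.

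For (c), any combination of the rows of $C$ that is non-zero in column $j$ has weight at least $\Omega$. The other combinations are exactly the vectors $(x,-xu/p)\,C=(xB,0)$.

For the converse, take $p=-1$. One of $u$ and $v$ has a single non-zero. Set it to 1, and put the two deleted entries of $B$ in the other. ∎

**Proof of Theorem 4.2:** Take the pattern of Section 3 with $h=1$, $\eta=1/2$ and $\rho=4M$, and let the top row be row 0. Put $\alpha=2k$ and $\Omega=M\alpha$. By Lemma 3.2, LC value 1 gives a one-row solution of weight at most $\alpha$ with no heavy non-zero. LC value at most $(\eta/\rho)^3$ gives $\mathrm{val}\ge\rho k/2=\Omega$.

Since $k\ge2$, we have $\Omega\ge\rho$, and both conclusions survive when the heavy weight is raised to $\Omega$. Now split until every row and column has at most three non-zeros and row 0 has at most two. The number of splits is at most twice the original number of non-zeros. By Lemma 4.3, every (MP) matrix with the resulting pattern has full row rank and satisfies the corresponding bound on $\mathrm{val}$. ∎

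A gap in one row is only a small part of the cost of the whole matrix. To magnify it we make many rows depend on the same one-row problem. Gottlieb and Neylon (2016) did this with Kronecker products and a dense matrix that cannot be sparsified. We need a construction that keeps rows and columns short and works under (MP), and this takes three lemmas. The first says that a one-row problem can stand in for the weight of a column.

**Lemma 4.4:** Let $F$ be a weighted matrix and $J$ a set of its columns. For each $j\in J$, let $C^j$ be a weighted matrix with a distinguished row 0. Suppose that all these matrices have full row rank. Form $A$ from the block diagonal matrix with blocks $F$ and the $C^j$ by adding, for each $j\in J$, one non-zero where row 0 of $C^j$ meets column $j$ of $F$. Let $F'$ be $F$ with the weight of each $j\in J$ changed to $\min(w_j,\mathrm{val}(C^j))$. Then $A$ has full row rank, and
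$$\mathrm{opt}(F')\ \le\ \mathrm{opt}(A)\ \le\ \mathrm{opt}(F')+\sum_{j\in J}\big(w_j+\mathrm{cost}(C^j)\big).$$

**Proof:** The rank claim holds because $A$ is block triangular. Write a vector of multipliers as $x=(z,(x^j)_{j\in J})$, where $z$ multiplies the rows of $F$, and put $y=zF$.

On the columns of $F$ outside $J$, the vector $xA$ agrees with $y$. Consider $j\in J$ with $y_j\ne0$. If $x^j_0=0$, then $xA$ is non-zero in column $j$. If $x_0^j\ne0$, then $xA$ has weight at least $\mathrm{val}(C^j)$ on the columns of $C^j$. Hence
$$\|xA\|\ge\|zF'\|.\tag{4.1}$$
The $z$-parts of the rows of any non-singular $T$ contain a basis of the space of all $z$. So (4.1) gives the lower bound.

Every $z$ extends to an $x$ with equality in (4.1). If $y_j\ne0$ and $\mathrm{val}(C^j)<w_j$, let $x^j$ be an optimal one-row solution, scaled to cancel $y_j$. Otherwise let $x^j=0$. Extend each row of an optimal transformation for $F'$ in this way, and keep the rows of $A$ that belong to the $C^j$. The resulting transformation is block triangular and non-singular, and it attains the upper bound. ∎

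Next we build a matrix $F$ whose optimum falls by a factor of nearly $c$ when a tiny fraction of its columns become cheap.

**Lemma 4.5:** Fix integers $c\ge3$ and $M\ge2$. Let $\alpha\ge1$ and $\ell\ge2$ be integers, and put $\Omega=M\alpha$. In time polynomial in $\ell$ and $\log\alpha$ we can construct a weighted pattern with at most three non-zeros per row and at most $c$ per column, as follows. It has $N$ columns of weight $\Omega$, for some $N$, and at most $cN$ other columns, each of weight $\alpha$. Among the columns of weight $\Omega$ is a set $J$ of $N/\ell$ columns with at most $c-1$ non-zeros each. Every matrix $F$ with this pattern, with or without (MP), has full row rank and satisfies:

(a) $\mathrm{opt}(F)\ge(c-3/\ell)N\Omega$;

(b) if the weights on $J$ are lowered to at most $\alpha$, then the optimum is at most $N(\Omega+2c\alpha)$.

**Proof:** We begin with a standard greedy construction of a graph without short cycles, in the spirit of Erdős and Sachs (1963). Put $D=(c-2)\ell$, $g=2M$ and $s=D^{g+1}$. Start with $s$ isolated nodes. As long as two nodes of degree less than $D$ are at distance at least $g$ (possibly infinite), join them by an edge.

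Every cycle of the resulting graph $G_0$ has more than $g$ edges. At the end, any nodes of degree less than $D$ are pairwise within distance $g-1$. So there are at most $1+D+\dots+D^{g-1}\le D^g$ of them, and $G_0$ has at least $(s-D^g)D/2=s(D-1)/2$ edges.

Replace each node of $G_0$ by a path on $\ell$ nodes. Distribute its incident edges, now called *cross edges*, so that each path node receives at most $c-2$ of them. The new graph $G$ has $N=s\ell$ nodes, maximum degree at most $c$, and at most $(c-2)N/2$ cross edges. Its total number of edges is at least
$$s(\ell-1)+s(D-1)/2=(c-3/\ell)N/2.\tag{4.2}$$

The pattern has a column of weight $\Omega$ for each node of $G$. It has a row for each edge, non-zero in the columns of the two ends. The row of a cross edge also has a non-zero in a private column of weight $\alpha$. Let $J$ consist of the first node of each path. These nodes have degree at most $c-1$.

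(a) Let $z\neq0$, and view its support as a set of edges of $G$. If this set is a forest, it has two leaves, and $zF$ is non-zero in both of their columns. Otherwise it contains a cycle. The cross edges of that cycle form a non-empty closed trail in $G_0$, so there are more than $g$ of them. The vector $zF$ is non-zero in all their private columns, which weigh more than $g\alpha=2\Omega$ in total. In both cases $\|zF\|\ge2\Omega$. This proves full row rank, and together with (4.2) it proves (a).

(b) For a node $v\notin J$, let $j(v)$ be the first node of its path. Eliminating along each path, starting from its first node, transforms the path rows into vectors with supports $\{j(v),v\}$, one for each $v\notin J$. Each has weight at most $\Omega+\alpha$. Use these vectors to clear from each cross row its non-zeros in node columns outside $J$. What remains of the cross row lies in its private column and at most two columns of $J$, so it weighs at most $3\alpha$. All these row operations are invertible, and the total weight is at most
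$$N(\Omega+\alpha)+\tfrac32(c-2)N\alpha\ \le\ N(\Omega+2c\alpha).\qquad∎$$

**Lemma 4.6:** If $c=3$ and only matrices $F$ with (MP) are considered, then Lemma 4.5 holds with no columns of weight $\alpha$.

**Proof:** Take $N=2\ell$ columns and $N-2$ rows, with row $i$ non-zero in columns $i$, $i+1$ and $i+2$. Let $J=\{1,2\}$. Columns $3,\dots,N$ form a non-singular triangular matrix, so $F$ has full row rank. After multiplying by the inverse of this matrix, every row has one non-zero outside $J$ and at most two inside. This gives (b).

A non-empty set $S$ of rows meets at least $|S|+2$ columns. By Lemma 2.1, every non-zero combination of rows therefore has at least three non-zeros. So $\mathrm{opt}(F)\ge3(N-2)\Omega=(3-3/\ell)N\Omega$, which is (a). ∎

**Proof of Theorem 4.1:** Let $M$ be a large constant, take $C$ and $\alpha$ from Theorem 4.2, and put $\Omega=M\alpha$. Let $\nu$ be the number of non-zeros of $C$, and put $\ell=M(\nu+1)$. Take the pattern $F$ and the set $J$ from Lemma 4.6 if $c=3$, and from Lemma 4.5 otherwise. Attach a copy $C^j$ of the pattern $C$ at each $j\in J$, as in Lemma 4.4.

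The resulting pattern has polynomial size. Row 0 of $C$ and the columns of $J$ each had room for one more non-zero, so the row and column bounds hold. The weights lie in $\{1,\alpha,\Omega\}$, and in $\{1,\Omega\}$ when $c=3$.

Let $A$ be any (MP) matrix with this pattern. Its blocks $F$ and $C^j$ have (MP). The $C^j$ may differ numerically, but they all fall in the same case of Theorem 4.2. By the choice of $\ell$,
$$\sum_{j\in J}\big(\Omega+\mathrm{cost}(C^j)\big)\le\frac N\ell(\nu+1)\Omega=\frac{N\Omega}M.$$
This also bounds the total weight of the columns of the $C^j$, so
$$N\Omega\le W\le\Big(1+\frac{c+1}M\Big)N\Omega.$$

If $\mathrm{val}(C^j)\le\alpha$ for all $j$, then Lemma 4.4 and property (b) of $F$ give
$$\mathrm{opt}(A)\le N(\Omega+2c\alpha)+\frac{N\Omega}M\le\Big(1+\frac{2c+1}M\Big)W.$$
If $\mathrm{val}(C^j)\ge\Omega$ for all $j$, then $F'=F$ in Lemma 4.4, and property (a) gives
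$$\mathrm{opt}(A)\ge\Big(c-\frac3M\Big)N\Omega\ge\frac{cM-3}{M+c+1}\,W.$$
The two coefficients of $W$ tend to 1 and $c$ as $M$ grows, so a sufficiently large constant $M$ completes the proof. ∎

Without (MP) we can write down the entries deterministically. If long rows are allowed, we can also dispense with the weights.

**Corollary 4.7:** Fix $c\ge3$ and $0<\varepsilon<1$, and consider explicitly given rational matrices with at most $c$ non-zeros per column, without assuming (MP). Unless P = NP, no polynomial algorithm achieves ratio $c-\varepsilon$ for WSP with at most three non-zeros per row. The same holds for unweighted SP with no restriction on the rows.

**Proof:** Arora, Babai, Stern and Sweedyk (1997) proved the following for every constant $M$. Given a rational linear system $zB_1=b$ and a positive integer $\alpha$, it is NP-Hard to distinguish whether some $z$ violates at most $\alpha$ equations or every $z$ violates at least $M\alpha$.

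We may assume that the system is inconsistent, that it has no equation $0=0$, and that $\alpha$ is at most the number of equations. Let $B$ consist of $-b$ as row 0 together with a row basis of $B_1$, with unit weights. Then $B$ has full row rank, and $\mathrm{val}(B)$ is the least number of violated equations.

Split $B$ with $\Omega=M\alpha$, using the explicit entries from Lemma 4.3. Then repeat the proof of Theorem 4.1, using Lemma 4.5 for every $c$ and setting all the new non-zeros to 1. None of these steps uses (MP), so the claim for WSP follows.

For SP, replace each column $j$ by $w_j$ identical columns of weight 1. The size stays polynomial, and $W$, the optimum and the number of non-zeros per column are unchanged. ∎

## 5. With Bounded Weight Ratio, Short Rows are Easy but Short Columns are Hard

The weights in Theorem 4.1 grow with the instance, and so do the rows in Theorem 3.1. The next observation shows that both features are needed. It uses the greedy approach to sparse bases of Coleman and Pothen (1986).

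**Theorem 5.1:** For fixed $r$ and $\rho$, WSP is polynomial on rational instances with at most $r$ non-zeros per row and weight ratio at most $\rho$, with or without (MP).

**Proof:** Scale the weights into $[1,\rho]$. Suppose a member $y$ of a basis of the row space is a combination of some set $Y$ of vectors in the row space. Then some member of $Y$ lies outside the span of the other basis vectors, and so can replace $y$. Taking $Y$ to be the rows of $A$ shows that each member of an optimal basis weighs at most $r\rho$. It therefore has at most $r\rho$ non-zeros.

For each set of at most $r\rho$ columns, compute a basis of the space of row-space vectors supported on that set. Together these bases form a list of polynomial length. By the same exchange, each member $y$ of an optimal basis can be replaced by a listed vector whose support lies within that of $y$. So the list contains an optimal basis, and the matroid greedy algorithm finds one. ∎

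**Theorem 5.2:** For every rational $\rho$ with $1<\rho\le2$, there is a $\gamma>0$ such that it is NP-Hard under (MP) to approximate WSP within $1+\gamma$, with weights in $\{1,\rho\}$ and at most three non-zeros per column.

**Proof:** Like McCormick and Chang, we start from node cover in a cubic graph $G=(V,E)$. Let $\tau$ be the minimum size of a node cover. There is a constant $\gamma_0>0$ such that, given $G$ and $K$, it is NP-Hard to distinguish $\tau\le K$ from $\tau\ge(1+\gamma_0)K$ (Alimonti and Kann (2000); Chlebík and Chlebíková (2006)). Since $\tau\ge|E|/3$, we may assume $K\ge|E|/3$.

Replace each edge by $q=\lceil1/(\rho-1)\rceil$ copies, and put $k=q|E|$. Build a layered pattern with one top row and a heavy column for each edge copy. For each node $v$, number the incident copies $e_1,\dots,e_{3q}$ and create light columns $(v,0),\dots,(v,3q)$. For $1\le i\le3q$, add a lower row that is non-zero in columns $e_i$, $(v,i-1)$ and $(v,i)$, and call $(v,i)$ its *own* column.

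There are $2k$ lower rows, each of weight $\rho+2$, and no column has more than three non-zeros. The lower rows match to their own columns and the top row to a heavy column, so any (MP) matrix $A$ with this pattern has full row rank.

For a set $U$ of lower rows, let $X$ be the set of nodes that have a row in $U$. Then $|L(U)|\ge|U|+|X|$. By (2.1), a combination that uses the top row and exactly the lower rows $U$ has weight at least
$$k+|X|+(\rho-1)\big(k-|H(U)|\big).$$
Each edge of $G$ not covered by $X$ contributes at least $(\rho-1)q\ge1$ to the last term. So the weight is at least $k+\tau$.

Conversely, let $U$ consist of all the rows of the nodes in a minimum cover. Match each heavy column to a row of $U$ that meets it, and match the other rows of $U$ to their own columns. Lemma 2.2(b) then reduces the top row to weight $k+\tau$.

By Lemma 2.1, a combination whose support is a non-empty set $U$ of lower rows has at least $|X|+|H(U)|+1$ non-zeros. If $|U|\ge2$, this number is at least $4\ge\rho+2$. Since also $k+\tau\ge4$, every non-zero vector in the row space weighs at least $\rho+2$. Some row of any non-singular $T$ must use the top row, so
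$$\mathrm{opt}(A)=2k(\rho+2)+k+\tau.$$
Because $k\le3qK$, any $\gamma<\gamma_0/(3q(2\rho+5)+1)$ will do. ∎

## 6. Conclusions and Extensions

Under (MP), and in the sense of Section 1, we now know for every combination of constant bounds on row length, column length and weight ratio whether WSP is polynomial. Whenever it is not, it has no approximation scheme. The best ratio is determined in every line of the table but the last. In particular, the heuristics proposed by McCormick and Chang cannot have a worst-case constant ratio below $c$ for $c\ge3$, however well they do on real linear programs.

McCormick and Chang observed that WSP and ORWSP have the same complexity in all the cases they studied. For approximation the two differ. With three non-zeros per row and column, WSP has ratio 3, while by Theorem 4.2 ORWSP has no constant ratio.

Two questions remain. The first is the exact threshold when $c\ge3$ and $\rho>1$ are both fixed and rows are unrestricted. We have shown only that it exceeds 1 and is at most $c\rho/(c+\rho-1)$. The second is whether the hard patterns can be filled in deterministically with integers of polynomial length so that (MP) holds. That would replace NP ≠ RP by P ≠ NP for numerical (MP) input.
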